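# How Much Knowledge Can Be Transferred on Learning Hidden Physics? Sharp Few-Shot Limits for Nonlinear Composites

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-learnt neural operators aim to predict the response of a new material specimen from few experiments, by transferring the governing law from other specimens. We study how many experiments this can save for planar nonlinear elliptic equations with tangent moduli in $[1/K,K]$ and an arbitrary measurable hidden parameter field. Put $k=(K-1)/(K+1)$. For a deterministic learner that knows only that the law is smooth, the optimal number of experiments for accuracy $\varepsilon$ is $\varepsilon^{-2k+o(1)}$. If the law is known, depends analytically on its parameters, and the measurements resolve the microstructure, polylogarithmically many suffice. This gain is lost when the microstructure is unresolved. Every nonlinear law, mixed with linear fibres and a prestressed matrix, then requires polynomially many experiments. For nonlinear laws that are affine at large strain the count is again $\varepsilon^{-2k+o(1)}$, so perfect knowledge of the law does not improve the exponent. The exponent comes from a sharp regularity theorem: effective energies of smooth planar materials have every order of smoothness below Astala's exponent $2K/(K-1)$, and in general none above it.

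## 1. Introduction

Meta-learning extracts what a family of tasks has in common, so that a new task can be learnt from few examples [2]. Zhang et al. [1] brought this idea to neural operators [3]. Their tasks share an unknown governing law and differ by a hidden parameter field $\mathbf b(x)$. Their model, MetaNO, learns shared layers from many tasks and adapts its first layer to each new one.

Material testing is the motivating example. A task is a specimen, and an example, or *shot*, is a load together with the resulting displacement field. Loading may damage the specimen, so the number of shots is the cost that matters. Large savings are observed in [1], but the theorem there concerns expressivity. It shows that suitable first-layer parameters exist on a fixed grid, after a first-order expansion in $\mathbf b$, and it does not bound the number of shots. This leaves the question behind the method: *if meta-training revealed the governing law perfectly, how many shots would a new specimen need, and how many would it need without transfer?*

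We answer it for nonlinear antiplane shear, or equivalently planar conduction. Our **main contributions** are:

- We find the optimal number of shots without transfer, $\varepsilon^{-2k+o(1)}$. When the microstructure is resolved, transfer reduces it to a power of $\log(1/\varepsilon)$.
- When the microstructure is unresolved, a single nonlinear phase of any kind, added to a fixed set of linear ones, forces a polynomial count. For a large class of laws the exponent is the same as without transfer. These lower bounds hold whichever layers are adapted and however many training tasks are available.
- We determine the optimal regularity of effective laws in planar nonlinear homogenization.

## 2. Background and Related Work

### 2.1. Sample Complexity of Hidden Physics Learning

Solution operators of linear elliptic equations with rough coefficients can be learnt from polylogarithmically many shots [5, 6]. Finitely many constant coefficients in a known dictionary can often be identified from one shot [7]. Lower bounds are known for abstract classes of operators [8], including multi-task [9] and transfer [10] models. The identifiability of latent factors from MetaNO's first layer is studied in [4] under an invertibility hypothesis. We know of no earlier lower bound for nonlinear specimens whose constituent laws are known exactly.

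### 2.2. Base Model: Planar Monotone Materials

Fix $K>1$ and put
$$k=\frac{K-1}{K+1},\qquad q=1+\frac1k=\frac{2K}{K-1},\qquad q'=1+k,\qquad \langle p\rangle=1+|p|.$$
A *law* is a Lipschitz map $a=\nabla W:\mathbb R^2\to\mathbb R^2$ from strain $p$ to stress $\sigma$, whose Jacobian has eigenvalues in $[1/K,K]$ almost everywhere. Differences of points on its graph satisfy
$$|\Delta p-\Delta\sigma|\le k\,|\Delta p+\Delta\sigma|. \tag{1}$$
Laws carry the topology of locally uniform convergence. In every set of laws below, $|a(0)|$ is bounded.

A *specimen over* a set $\mathfrak S$ of laws is a measurable field $x\mapsto a(x,\cdot)\in\mathfrak S$ on $\Omega=(0,1)^2$. A *load* is a field $g\in L^2(\Omega;\mathbb R^2)$, representing the body force $-\operatorname{div}g$ and the traction $g\cdot n$. The response $u=\mathcal G_a g$ is the unique mean-zero $u\in H^1(\Omega)$ with
$$\int_\Omega a(x,\nabla u)\cdot\nabla\zeta=\int_\Omega g\cdot\nabla\zeta\qquad\text{for all }\zeta\in H^1(\Omega). \tag{2}$$
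The common physics is a family $\mathfrak F=\{a_{\mathbf b}\}$ of laws. A hidden field gives the specimen $a(x,p)=a_{\mathbf b(x)}(p)$.

### 2.3. Homogenization and Effective Laws

A microstructure finer than the measurements acts through its effective law. For a specimen on the torus $\mathbb T^2$ this law is
$$a^{\rm hom}(p)=\int_{\mathbb T^2}a(y,p+\nabla w_p)\,dy,\qquad \operatorname{div}a(y,p+\nabla w_p)=0,\quad w_p\in H^1(\mathbb T^2).$$
Let $\mathfrak F^{\rm hom}$ be the closure of the set of effective laws of periodic specimens over $\mathfrak F$. We use the standard reiteration and locality properties [11, 12]:

- **(H1)** $\mathfrak F^{\rm hom}$ is a compact set of laws containing $\mathfrak F$, and $(\mathfrak F^{\rm hom})^{\rm hom}=\mathfrak F^{\rm hom}$.
- **(H2)** For each specimen $a$ over $\mathfrak F^{\rm hom}$ there are specimens $a_n$ over $\mathfrak F$ with $\mathcal G_{a_n}g\to\mathcal G_ag$ in $L^2$ for every $g$.

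Armstrong, Ferguson and Kuusi proved that effective energies are $C^{2,\beta}$ for a small $\beta>0$ [13]. Under Lipschitz dependence on position, they proved that smoothness in $p$ is essentially preserved [14]. With measurable dependence, gradients have only limited integrability [15]. In the plane the critical exponent is $q$ [16, 17, 18].

We use the higher-order correctors of [14] and the Beltrami estimate of [18]. Our microstructures are built from classical pieces: laminates, the assemblages of Hashin–Shtrikman and Schulgasser (see [20]), and Meyers' radial example [15]. Neutral inclusions with nonlinear cores appear in [21], and the analogy between laminates and networks in [22]. Lemma B.3 adapts the Fourier argument behind the universality of non-polynomial activations [23, 24]. We also use Zarantonello's iteration [25], oscillating test functions [26], and the adversary method of information-based complexity [27].

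## 3. Few-Shot Transfer and Its Limits

An *$N$-shot learner* chooses $N$ loads one after another, observes each response exactly, and returns an operator $\hat{\mathcal G}$. It is deterministic unless stated otherwise. Its error on a specimen $a$ is
$$\sup_{g\in\mathcal A}\|\hat{\mathcal G}g-\mathcal G_ag\|_{L^2(\Omega)}.$$
Here $\mathcal A$ is a fixed set of test loads that is bounded in $L^\infty$, is compact in $L^2$, and contains the constant fields of modulus at most $1$. The unit ball of $W^{1,\infty}$ is an example.

Let $N(\varepsilon;\mathfrak S)$ be the least $N$ for which some learner has error at most $\varepsilon$ on every specimen over $\mathfrak S$. Let $N_{\rm fix}(\varepsilon;\mathfrak S)$ be the same number when all loads are chosen in advance, as in [1].

The learner may depend on $\mathfrak S$ in any way. Thus $\mathfrak S=\mathfrak F$ models perfect transfer of the law with a resolved microstructure, and $\mathfrak S=\mathfrak F^{\rm hom}$ models perfect transfer with an unresolved one.

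### 3.1. A Strain-Steering Learner

Fix $\alpha\in(1,q-1)$, and let $L\ge1$ and $0<\delta\le\frac12$. An *$(n,L,\delta)$-rule* for $\mathfrak S$ consists of nodes $p_1,\dots,p_n$ and Borel functions $\ell_j:\mathbb R^2\to\mathbb R$ such that $\sum_j\langle p_j\rangle\sup|\ell_j|\le L$ and
$$\Big|a(p)-a(0)-\sum_{j=1}^n\ell_j(p)\big(a(p_j)-a(0)\big)\Big|\le\delta\langle p\rangle^\alpha\qquad(a\in\mathfrak S,\ p\in\mathbb R^2). \tag{3}$$
Nodes equal to $0$ are discarded. Transferred knowledge enters the algorithm through this rule.

> **Algorithm 1.** To *steer to* $v\in H^1$, start from $g_0=0$ and apply the loads $g_{i+1}=g_i+K^{-1}\nabla(v-u_i)$ for $C\log(L/\delta)$ steps, where $u_i$ is the response to $g_i$.
>
> 1. Steer to the affine functions with gradients $0$, $p_j$ and $p_j^\perp$.
> 2. Choose a frequency $\nu$ from these data, as in Appendix D. For each edge of each triangle $\{0,p_j,p_j^\perp\}$, steer to a function whose gradient alternates between the two endpoints at frequency $\nu$.
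> 3. Return the solution operator of any specimen that obeys (3) and the bound on $|a(0)|$, and reproduces all the data.

### 3.2. The Optimal Number of Shots

Fix $M\ge1$.

**Assumption 3.1.** Every $a\in\mathfrak F$ is of class $C^{\lceil q\rceil}$, with $|a(0)|\le M$ and $\|D^ja\|_\infty\le M$ for $2\le j\le\lceil q\rceil$.

**Assumption 3.2.** $\mathfrak F$ contains the fibre laws $p\mapsto Ap$, where $A$ is any symmetric matrix with eigenvalues $K$ and $1/K$. It contains the matrix laws $p\mapsto p+\tau$ with $|\tau|\le1$. It also contains a law $a_*$ that is not affine.

Under Assumption 3.2 the hidden field records the phase, the fibre angle and a residual stress. Let $\mathfrak F_{\rm all}$ be the set of all laws obeying Assumption 3.1. A learner without transfer knows only $\mathfrak F_{\rm all}$.

**Theorem 3.3 (Number of shots).** *Let $\mathfrak F$ satisfy Assumption 3.1 and let $k'>k$. The following hold for all small $\varepsilon$, with positive constants independent of $\varepsilon$.*

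*(a) Without transfer,*
$$c\,\varepsilon^{-2k}\le N(\varepsilon;\mathfrak F_{\rm all})\le N(\varepsilon;\mathfrak F_{\rm all}^{\rm hom})\le C\varepsilon^{-2k'}.$$

*(b) Suppose $\mathfrak F\subset\{a_{\mathbf b}:\mathbf b\in[-1,1]^{d_b}\}$ with each $a_{\mathbf b}$ continuous. Suppose also that $\mathbf b\mapsto a_{\mathbf b}(p)/\langle p\rangle$ extends holomorphically to a fixed complex neighbourhood of the cube, with a bound independent of $p$. Then*
$$N(\varepsilon;\mathfrak F)\le C\log^{d_b+1}(1/\varepsilon).$$
*If $a_{\mathbf b}$ is affine in $\mathbf b$, then $N(\varepsilon;\mathfrak F)\le C\log(1/\varepsilon)$.*

*(c) Under Assumption 3.2,*
$$N_{\rm fix}(\varepsilon;\mathfrak F^{\rm hom})\ge c\,\varepsilon^{-2k},\qquad N(\varepsilon;\mathfrak F^{\rm hom})\ge c\,\varepsilon^{-2k/(1+2k)}.$$
*If $a_*$ is affine outside a bounded set, then*
$$c\,\varepsilon^{-2k}\le N(\varepsilon;\mathfrak F^{\rm hom})\le C\varepsilon^{-2k'}.$$

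The proof is in Appendices D and E. The obstruction also appears with noisy data, and with random loads of limited roughness.

**Proposition 3.4 (Noise and randomization).** *Let Assumptions 3.1–3.2 hold.*

*(i) Suppose that responses are observed with adversarial $L^2$ errors of any positive size, however small. Then the lower bounds of Theorem 3.3(c) hold for specimens over $\mathfrak F$ itself.*

*(ii) Consider randomized adaptive learners whose loads satisfy $\|g\|_{L^2(\Omega)}+\|\nabla g\|_{L^\infty((1/8,7/8)^2)}\le\Lambda$. Achieving error $\varepsilon$ with probability $2/3$ on each specimen over $\mathfrak F^{\rm hom}$ requires at least $c_\Lambda\varepsilon^{-2k/(1+4k)}$ shots.*

Part (ii) covers pure tractions bounded in $L^2(\partial\Omega)$, since they are represented by gradients of harmonic functions.

### 3.3. Optimal Regularity of Effective Laws

A fibre coating can amplify the strain by $\lambda$ on a volume fraction $\lambda^{-q}$. A nonlinear core then leaves a feature of width $1/\lambda$ and height $\lambda^{1-q}$ in the effective law. Residual stress can move this feature to any of about $\lambda^2$ places, which explains the count $\varepsilon^{-2/(q-1)}=\varepsilon^{-2k}$. The next theorem, proved in Appendix C, shows that no microstructure produces features of higher order of roughness.

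**Theorem 3.5 (Regularity).** *Let $\alpha>1$ be a non-integer.*

*(i) If $\alpha<q-1$, there is $C=C(K,M,\alpha)$ with the following property. For each $a\in\mathfrak F_{\rm all}^{\rm hom}$ and each $p$, some polynomial $T_p$ of degree at most $\lfloor\alpha\rfloor$ satisfies*
$$|a(p+h)-T_p(h)|\le C|h|^\alpha\qquad(h\in\mathbb R^2). \tag{4}$$
*In particular $a\in C^\alpha_{\rm loc}$.*

*(ii) If $\alpha>q-1$ and $\mathfrak F$ satisfies Assumptions 3.1–3.2, then $\mathfrak F^{\rm hom}$ contains a law that is not in $C^\alpha_{\rm loc}$.*

## 4. Examples and Scope

**A family with both behaviours.** Let $\mathfrak F$ consist of the fibre laws, the matrix laws, and $a_*(p)=p+\nabla\chi(p)$ for a small nonzero $\chi\in C_c^\infty$. These laws span a six-dimensional space. The governing operator is therefore affine in the hidden field, as in the linearized model of [1]. The numbers of shots are:

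| | Law transferred | No transfer |
|---|---|---|
| Resolved microstructure | $O(\log(1/\varepsilon))$ | $\varepsilon^{-2k+o(1)}$ |
| Unresolved microstructure | $\varepsilon^{-2k+o(1)}$ | $\varepsilon^{-2k+o(1)}$ |

The exponent $2k$ equals $2/3$ for a stiffness ratio $K^2=4$, and equals $1$ for a ratio of $9$.

**The role of nonlinearity.** Without $a_*$, all effective laws are affine, and Lemma D.1 gives $O(\log(1/\varepsilon))$ shots even for unresolved specimens. Adding any nonlinear phase, even an entire one, makes the count polynomial.

**Limitations.** The results concern scalar planar equations and the worst specimen. A task distribution concentrated on a few degrees of freedom can be much easier. The upper bounds count experiments only: they use exact data and large oscillating loads, and they give no running time. The lower bounds in Theorem 3.3(c) use residual stress. For adaptive learners and a general $a_*$, we locate the exponent only between $2k/(1+2k)$ and $2k$. We prove no lower bound for randomized learners with arbitrarily rough loads.

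## 5. Conclusion

Knowing the governing law can reduce the number of shots from polynomial to polylogarithmic, provided that the measurements resolve the hidden field. Otherwise the microstructure creates new nonlinear laws of finite smoothness, and the cost is governed by the stiffness contrast through Astala's exponent. Natural next steps are vector elasticity and three dimensions, where the optimal Meyers exponent may play the same role.

## References

[1] L. Zhang, H. You, T. Gao, M. Yu, C.-H. Lee, Y. Yu, MetaNO: How to transfer your knowledge on learning hidden physics, arXiv:2301.12095.

[2] C. Finn, P. Abbeel, S. Levine, Model-agnostic meta-learning for fast adaptation of deep networks, ICML, 2017.

[3] Z. Li et al., Fourier neural operator for parametric partial differential equations, ICLR, 2021.

[4] N. Liu, L. Zhang, T. Gao, Y. Yu, Disentangled representation learning for parametric partial differential equations, arXiv:2410.02136.

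[5] F. Schäfer, H. Owhadi, Sparse recovery of elliptic solvers from matrix-vector products, arXiv:2110.05351.

[6] N. Boullé, D. Halikias, A. Townsend, Elliptic PDE learning is provably data-efficient, PNAS 120 (2023).

[7] N. Boullé, D. Halikias, S. E. Otto, A. Townsend, A zero-one law for one-shot system identification, arXiv:2607.15832.

[8] S. Brugiapaglia, N. R. Franco, N. H. Nelsen, A short tour of operator learning theory, arXiv:2603.00819.

[9] A. Weihs, H. Schaeffer, Multiple neural operators achieve near-optimal rates for multi-task learning, arXiv:2605.22724.

[10] T. Li, Z. Li, R. Tan, Instrumental transfer learning for solution operators, arXiv:2610.41262.

[11] A. Braides, A. Defranceschi, *Homogenization of Multiple Integrals*, Oxford, 1998.

[12] U. Raitums, On the local representation of G-closure, Arch. Ration. Mech. Anal. 158 (2001).

[13] S. Armstrong, S. J. Ferguson, T. Kuusi, Homogenization, linearization and large-scale regularity for nonlinear elliptic equations, arXiv:1805.00467.

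[14] S. Armstrong, S. J. Ferguson, T. Kuusi, Higher-order linearization and regularity in nonlinear homogenization, arXiv:1910.03987.

[15] N. G. Meyers, An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations, Ann. Scuola Norm. Sup. Pisa 17 (1963).

[16] K. Astala, Area distortion of quasiconformal mappings, Acta Math. 173 (1994).

[17] F. Leonetti, V. Nesi, Quasiconformal solutions to certain first order systems and the proof of a conjecture of G. W. Milton, J. Math. Pures Appl. 76 (1997).

[18] K. Astala, T. Iwaniec, E. Saksman, Beltrami operators in the plane, Duke Math. J. 107 (2001).

[19] K. Astala, T. Iwaniec, G. Martin, *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*, Princeton, 2009.

[20] G. W. Milton, *The Theory of Composites*, Cambridge, 2002.

[21] S. Jiménez, B. Vernescu, W. Sanguinet, Nonlinear neutral inclusions: Assemblages of spheres, arXiv:1201.4902.

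[22] Z. Liu, C. T. Wu, M. Koishi, A deep material network for multiscale topology learning and accelerated nonlinear modeling of heterogeneous materials, arXiv:1807.09829.

[23] M. Leshno, V. Lin, A. Pinkus, S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, Neural Networks 6 (1993).

[24] S. Sonoda, N. Murata, Neural network with unbounded activation functions is universal approximator, Appl. Comput. Harmon. Anal. 43 (2017).

[25] E. H. Zarantonello, Solving functional equations by contractive averaging, MRC Report 160, 1960.

[26] L. Tartar, *The General Theory of Homogenization*, Springer, 2009.

[27] J. F. Traub, G. W. Wasilkowski, H. Woźniakowski, *Information-Based Complexity*, Academic Press, 1988.

## Appendix A. Linear Estimates

We identify $\mathbb R^2$ with $\mathbb C$. If $p=\nabla u$, $\sigma=(\partial_2v,-\partial_1v)$ and $f=u+iv$, then
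$$\partial f=\tfrac12\,\overline{(p+\sigma)},\qquad\bar\partial f=\tfrac12(p-\sigma). \tag{A.1}$$

Call a measurable symmetric matrix field *admissible* if its eigenvalues lie in $[1/K,K]$. Measurable fields $\Delta p,\Delta\sigma$ obeying (1) satisfy $\Delta\sigma=A\Delta p$ for an admissible *secant matrix* $A$. Indeed, write $\Delta p-\Delta\sigma=\mu\,\overline{(\Delta p+\Delta\sigma)}$ with $|\mu|\le k$, put $Tz=\mu\bar z$, and take $A=(I-T)(I+T)^{-1}$.

**Lemma A.1** ([18]; see also [19, Chapter 14]). *Let $\mathcal S$ be the Beurling transform and let $q'<t<q$. For every measurable $\mu$ with $|\mu|\le k$, the operator $I-\mu\mathcal S$ is invertible on $L^t(\mathbb C)$, and its inverse has norm at most $C(k,t)$.*

Write $\|F\|_{t,*}=\sup\{\int F\cdot\nabla\zeta:\|\nabla\zeta\|_{t'}\le1\}$, where $t'$ is the conjugate exponent. This is at most $\|F\|_t$. We abbreviate $\|F\|_{2,*}$ to $\|F\|_*$.

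**Lemma A.2.** *Let $A$ be admissible, $q'<t<q$ and $F\in L^t$. The equation $\operatorname{div}(A\nabla w+F)=0$, on $\mathbb T^2$ or on $\Omega$ with the natural boundary condition, has a solution in $W^{1,t}$ that is unique up to constants. It satisfies $\|\nabla w\|_t\le C(K,t)\|F\|_{t,*}$.*

*Proof.* Let $2\le t<q$, and let $w\in W^{1,t}(\mathbb T^2)$ be a solution. Write $A\nabla w+F=\sigma_0+(\partial_2v,-\partial_1v)$ with $\sigma_0$ constant and $v$ periodic. The energy estimate gives $|\sigma_0|\le C\|F\|_2$. By (A.1), $f=w+iv$ satisfies
$$|\bar\partial f|\le k|\partial f|+|F|+|\sigma_0|.$$
Apply Lemma A.1 to $\bar\partial(\chi(\cdot/R)f)$ with a smooth cutoff $\chi$, divide by $R^{2/t}$, and let $R\to\infty$. This gives $\|\nabla w\|_t\le C\|F\|_t$. By Hahn–Banach we may replace $\|F\|_t$ by $\|F\|_{t,*}$.

The method of continuity along $\theta A+(1-\theta)I$ gives existence. Duality gives the range $q'<t\le2$. The problem on $\Omega$ reduces to a periodic one by even reflection. ∎

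Using secant matrices, we obtain for specimens $a,\tilde a$, for $\tilde u=\mathcal G_{\tilde a}g$, and for $q'<t<q$,
$$\|\nabla(\mathcal G_ag-\tilde u)\|_t\le C\|a(\cdot,\nabla\tilde u)-\tilde a(\cdot,\nabla\tilde u)\|_{t,*},\qquad\|\nabla\tilde u\|_t\le C\|g-\tilde a(\cdot,0)\|_t. \tag{A.2}$$
For any given $t\in(1,\infty)$, these estimates hold if (1) holds with a sufficiently small constant in place of $k$.

## Appendix B. Construction of Effective Laws

Assumption 3.2 is in force in this appendix. On the graph of a law, put
$$z=\tfrac12(p+\sigma),\qquad s=\tfrac12(p-\sigma).$$
The map $p\mapsto z$ is a bijection, and by (1) we have $s=S(z)$ with $S$ being $k$-Lipschitz. Moreover $S=\nabla\varphi$ for the *potential*
$$\varphi(z)=\tfrac12\big(W+\tfrac12|\cdot|^2\big)^*(2z)-\tfrac12|z|^2,$$
where the star denotes the Legendre transform. A law is affine exactly when $S$ is affine. The fibre laws are $S(z)=\mu\bar z$ with $|\mu|=k$. The matrix laws are the constant maps $S$ with $|S|\le\frac12$.

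We take potentials modulo constants, with locally uniform convergence of gradients. Let $\mathcal P$ be the set of potentials of laws in $\mathfrak F^{\rm hom}$, and let $\mathcal K$ be its closed convex hull. Both are compact and contain $0$. Put $[m]=\max(|m|,1/|m|)$ and $\theta_0=e^{-4}$.

**Lemma B.1 (Coatings).** *If $\varphi\in\mathcal P$, then $\mathcal P$ also contains:*

1. *$\lambda^{-q}\varphi(\lambda z)$, for $\lambda\ge1$;*
2. *$\theta_0\varphi(z+\beta)+(1-\theta_0)\,d\cdot z$, for $|\beta|\le1$ and $|d|\le\frac14$;*
3. *$w\,\varphi(mz+\beta)$, for $m\in\mathbb C\setminus\{0\}$, $\beta\in\mathbb C$ and $0<w\le c\langle\beta\rangle^{-2q}[m]^{-q}$, where $c=c(K)>0$.*

*Proof.* By (A.1), the cell problem reads $\bar\partial f=S(y,\overline{\partial f})$. Suppose that a field of laws from $\mathfrak F^{\rm hom}$ on the unit disc has, for each $z$, a Lipschitz solution equal to $\bar zy+S'(z)\bar y$ on $|y|=1$. Fill the torus, up to a null set, with disjoint rescaled copies of this disc. The rescaled solutions glue to $\bar zy+S'(z)\bar y$ plus a periodic function. So $S'$ is the effective law, and it lies in $\mathfrak F^{\rm hom}$ by (H1). We always place $S=\nabla\varphi$ in the core $|y|<r$.

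*Fibre coating.* Let $|\kappa|=k$ or $\kappa=0$. Put $\gamma=2\kappa/(1-\kappa)$, $Y(y)=y|y|^\gamma$ and $m=\overline{r^\gamma}$. Define
$$f=\overline{mz}\,y+S(mz)\bar y\quad(|y|\le r),\qquad f=\bar zY+\frac{r^2\bar m\,S(mz)}{Y}\quad(r\le|y|\le1). \tag{B.1}$$
The formulas agree on $|y|=r$, where $Y=\bar my$. In the annulus, $f$ is a holomorphic function of $Y$, so $\bar\partial f=\kappa(y/\bar y)\,\partial f$. This is a fibre law, or the stress-free matrix if $\kappa=0$. The boundary values give $S'(z)=r^2\bar mS(mz)$. Hence $r^2\varphi(mz)\in\mathcal P$.

Taking $\kappa=-k$ gives $\gamma=-2/q$, which proves 1. Taking $\kappa=0$ shows that $\mathcal P$ is stable under multiplication by numbers in $(0,1]$.

As $\kappa$ runs over $|\kappa|=k$, the number $\gamma$ describes a circle surrounding $0$, with $|\gamma|\ge2/q$. Given $m\ne0,1$, choose a logarithm with $|\operatorname{Im}\log\bar m|\le\pi$, and then choose $\gamma$ so that $\log r=(\log\bar m)/\gamma$ is real and negative. This realizes $m$ with
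$$r^2\ge e^{-q|\log\bar m|}\ge e^{-\pi q}[m]^{-q}.$$

*Prestressed coating.* Let $r^2=\theta_0$ and $\tilde s=S(z+\beta)$. Define $f=\overline{(z+\beta)}\,y+\tilde s\bar y$ in the core, and in the annulus
$$f=\bar zy-\tfrac14\bar\beta\,y\log|y|^2+d\bar y+(\tilde s-d)\,r^2/y.$$
The formulas agree on $|y|=r$. In the annulus, $\bar\partial f=d-\frac14\bar\beta y/\bar y$ is independent of $z$ and has modulus at most $\frac12$, so it defines a matrix law. The boundary values give $S'=\theta_0\tilde s+(1-\theta_0)d$. This proves 2.

For 3, successively substitute $\langle\beta\rangle z$, $z+\beta/\langle\beta\rangle$ and $mz/\langle\beta\rangle$ for $z$, and then reduce the weight. ∎

**Lemma B.2 (Superposition).** *For each $\Psi\in\mathcal K$ there is a law $a_\Psi\in\mathfrak F^{\rm hom}$ whose graph is*
$$\{(p,\sigma):p-\sigma=\nabla\Psi(\xi)\},\qquad\xi=(\sigma_1,p_2). \tag{B.2}$$

*Proof.* Let $\Psi=\sum_j\theta_j\varphi_j$ be a finite convex combination of elements of $\mathcal P$. States are compatible across layers with normal $e_2$ when they share $z+\bar s=(p_1,\sigma_2)$. They are compatible across layers with normal $e_1$ when they share $z-\bar s=(\sigma_1,p_2)$.

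Laminate the law $S_j$ with the stress-free matrix, with normal $e_2$ and equal fractions. For any $\xi$, the states $(z,s)=(\xi,S_j(\xi))$ and $(\xi+\overline{S_j(\xi)},0)$ are compatible. Their average has $s=\frac12S_j(\xi)$ and $z-\bar s=\xi$.

Now laminate the resulting laws with normal $e_1$ and fractions $\theta_j$. The average state has $z-\bar s=\xi$ and $2s=\nabla\Psi(\xi)$. These states exhaust the graph, because $p\mapsto(a(p)_1,p_2)$ is a bijection for every law.

For general $\Psi$, pass to the limit using compactness. The equation in (B.2) has at most one solution $\sigma$ for each $p$, since $\nabla\Psi$ is a contraction. ∎

**Lemma B.3 (Twin laws).** *There are two distinct laws $S_+,S_-$ in $\mathfrak F^{\rm hom}$ and $R<\infty$ such that $S_+(z)=S_-(z)$ for $|z|\ge R$.*

*Proof.* Let $\mathsf c(\Phi)=\inf\{T\ge0:\Phi\in T(\mathcal K-\mathcal K)\}$. Lemma B.1 gives
$$\mathsf c\big(\Phi(m\,\cdot+\beta)\big)\le C\langle\beta\rangle^{2q}[m]^q\,\mathsf c(\Phi). \tag{B.3}$$
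The set $\mathcal K-\mathcal K$ is compact, convex and symmetric, so $\mathsf c$ satisfies Minkowski's inequality for integrals. We construct a nonzero compactly supported $\Phi$ with $\mathsf c(\Phi)<\infty$.

*Step 1.* Let $\varphi$ be the potential of $a_*$. Some $\partial_i\partial_j\varphi$ is bounded and non-constant, so its Fourier transform is not supported at the origin. Hence there is a real Schwartz function $\rho$, with $\hat\rho$ supported in an annulus, such that $\omega=(\partial_i\partial_j\rho)*\varphi$ is nonzero. After translating $\rho$ we have $\omega(0)\ne0$. By (B.3), $\mathsf c(\omega)<\infty$.

*Step 2.* Take a nonzero smooth radial $\vartheta\ge0$ supported in $1<|m|<2$, and put
$$\psi(z)=\int_{\mathbb C}\vartheta(m)\,\omega(mz)\,dm.$$
Then $\psi$ is real and radial, $\psi(0)\ne0$, $\mathsf c(\psi)<\infty$, and $\hat\psi$ is supported in an annulus. Write $\omega(z)=\langle U_\nu,e^{i\nu\cdot z}\rangle$ with $U$ a distribution supported in an annulus. Then $\psi(z)=\langle U_\nu,\hat\vartheta(\nu\bar z)\rangle$, so $\psi$ is a Schwartz function.

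*Step 3.* Let $\Phi=\Delta^l\chi$ with $0\ne\chi\in C_c^\infty$ and $2l\ge q$, and let $\psi_t=t^{-2}\psi(\cdot/t)$. The number $c_\psi=\int_0^\infty\hat\psi(t\nu)^2\,dt/t$ is positive and independent of $\nu\ne0$. Calderón's reproducing formula reads
$$c_\psi\Phi=\int_0^\infty\!\!\int_{\mathbb R^2}(\Phi*\psi_t)(y)\,\psi_t(\cdot-y)\,dy\,\frac{dt}t.$$
For every $j$ we have
$$|\Phi*\psi_t(y)|\le C_j\,t^j\langle y\rangle^{-j}\quad(t\le1),\qquad|\Phi*\psi_t(y)|\le C_j\,t^{-2l-2}\langle y/t\rangle^{-j}\quad(t\ge1).$$
The first bound holds because all moments of $\psi$ vanish. The second follows by moving $\Delta^l$ onto $\psi_t$. By (B.3), $\mathsf c(\psi_t(\cdot-y))\le Ct^{-2}\langle y/t\rangle^{2q}[t]^q$. Integrating gives $\mathsf c(\Phi)<\infty$.

Thus $\Phi=T(\Psi_+-\Psi_-)$ with $T>0$ and $\Psi_\pm\in\mathcal K$. By Lemma B.2, the graphs of $a_{\Psi_+}$ and $a_{\Psi_-}$ are different, and they coincide outside a compact set. ∎

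## Appendix C. Proof of Theorem 3.5

*Proof of (i).* Let $a$ be a periodic specimen over $\mathfrak F_{\rm all}$, and put $J=\lfloor\alpha\rfloor$. Since $\alpha q'<(q-1)q'=q$, we can choose
$$q'<t\le2\quad\text{with}\quad\alpha t<q. \tag{C.1}$$
Then $\alpha t/j\in(q',q)$ for $1\le j\le J$.

Fix $p$ and $h$, and put $P=p+\nabla w_p$ and $A=D_pa(y,P)$. Define periodic fields $V_1=h+\nabla v_1$ and $V_j=\nabla v_j$ for $2\le j\le J$ by
$$\operatorname{div}(AV_j+R_j)=0,\qquad R_j=\sum_{l=2}^j\frac1{l!}\sum_{\substack{j_1+\dots+j_l=j\\ j_i\ge1}}D_p^la(y,P)[V_{j_1},\dots,V_{j_l}],$$
with each $v_j$ periodic and $R_1=0$. By induction, Hölder's inequality and Lemma A.2,
$$\|V_j\|_{\alpha t/j}+\|R_j\|_{\alpha t/j}\le C|h|^j.$$
Both $V_j$ and $R_j$ are homogeneous polynomials of degree $j$ in $h$.

Put $V=\sum_jV_j$ and $G=\sum_j|V_j|^{1/j}$, so that $\|G\|_{\alpha t}\le C|h|$. Consider the residual
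$$F=a(y,P+V)-a(y,P)-\sum_{j=1}^J(AV_j+R_j).$$
Where $G\le1$, Taylor's formula gives $|F|\le CG^{J+1}$. Where $G>1$, the Lipschitz bound on $a$ gives $|F|\le CG^J$. Hence $|F|\le CG^\alpha$ everywhere, and $\|F\|_t\le C|h|^\alpha$.

Let $P'=p+h+\nabla w_{p+h}$. The field $P'-P-V$ is the gradient of a periodic $W^{1,t}$ function, and $a(y,P')-a(y,P+V)+F$ is divergence-free. Lemma A.2 with a secant matrix gives $\|P'-P-V\|_t\le C|h|^\alpha$. Therefore
$$\Big|a^{\rm hom}(p+h)-a^{\rm hom}(p)-\sum_{j=1}^J\int_{\mathbb T^2}(AV_j+R_j)\Big|\le C|h|^\alpha.$$
The non-constant coefficients of this polynomial are uniformly bounded, so (4) passes to the closure. Campanato's characterization of Hölder spaces gives the last assertion. ∎

*Proof of (ii).* Suppose that all laws in $\mathfrak F^{\rm hom}$ are in $C^\alpha_{\rm loc}$. For each of them, $p\mapsto(a(p)_1,p_2)$ is a $C^\alpha_{\rm loc}$ diffeomorphism. By Lemma B.2, $\nabla\Psi\in C^\alpha_{\rm loc}$ for every $\Psi\in\mathcal K$.

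The closed sets $\{\Psi\in\mathcal K:\|\nabla\Psi\|_{C^\alpha(B(0,1))}\le n\}$ then cover $\mathcal K$. By Baire's theorem, one of them has a relative interior point $\Psi_0$. By compactness it contains $(1-\theta)\Psi_0+\theta\mathcal K$ for some $\theta>0$. So the norm is bounded on $\mathcal K$.

On the other hand, the map $S_*$ belonging to $a_*$ is Lipschitz and not affine, so it is not a polynomial. One of its finite differences of order $\lfloor\alpha\rfloor+1$ is therefore nonzero. Hence the maps $\lambda^{1-q}S_*(\lambda z)$ of Lemma B.1 have norm at least $c\lambda^{1-q+\alpha}$ for large $\lambda$. This is unbounded, a contradiction. ∎

## Appendix D. Proof of the Upper Bounds

**Lemma D.1.** *Suppose that $\mathfrak S$ has an $(n,L,\delta)$-rule, and that $|a(0)|\le M'$ on $\mathfrak S$. Then Algorithm 1 has error at most $C\delta$ after $C(n+1)\log(L/\delta)$ shots, where $C$ depends only on $K,M',\alpha,\mathcal A$.*

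*Proof.* Enlarge $\mathfrak S$ to the compact convex set of all laws satisfying (3) and $|a(0)|\le M'$. Put $\eta=\delta/L$ and choose $t$ as in (C.1).

*Step 1: steering.* Let $\Pi$ be the orthogonal projection of $L^2$ onto gradients, so that $\|F\|_*=\|\Pi F\|_2$. For a target $v$, let $g^*=\Pi a(\cdot,\nabla v)$. The loads $g_i$ are gradients, so $g_i=\Pi a(\cdot,\nabla u_i)$. Hence
$$\int(g_i-g^*)\cdot\nabla(u_i-v)\ge K^{-1}\|\nabla(u_i-v)\|_2^2,\qquad\|g_i-g^*\|_2\le K\|\nabla(u_i-v)\|_2.$$
It follows that $\|g_{i+1}-g^*\|_2^2\le(1-K^{-4})\|g_i-g^*\|_2^2$. After $C\log(1/\eta)$ shots we have $\|\nabla(u_i-v)\|_2\le\eta(1+\|\nabla v\|_2)$. Any two specimens $a,a'$ that reproduce these data therefore satisfy
$$\|a(\cdot,\nabla v)-a'(\cdot,\nabla v)\|_*\le2K\eta\,(1+\|\nabla v\|_2). \tag{D.1}$$

*Step 2: choice of frequency.* Let $\mathcal C$ be the set of specimens over $\mathfrak S$ that reproduce the data of the first round. For an edge $\{p,p'\}$ of a triangle, let $e=(p-p')/|p-p'|$. Put $\chi_\nu(x)=\chi(\nu x\cdot e)$, where $\chi$ is the $1$-periodic indicator of $[0,\frac12)$. The target for this edge has gradient $p'+\chi_\nu(p-p')$.

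We claim that, for a suitable constant $C_0$, some integer $\nu$ has the following property. Any $a,a'\in\mathcal C$ that satisfy (D.1) for all second-round targets obey
$$\sup_{g\in\mathcal A}\|\mathcal G_ag-\mathcal G_{a'}g\|_2\le C_0\delta.$$
The algorithm takes the least such $\nu$, which depends only on the first-round data. There are at most $5n+1$ targets, so the claim proves the lemma.

Suppose the claim fails, and pick counterexamples $a_\nu,a'_\nu,g_\nu$ for all $\nu$. Along a subsequence, $g_\nu\to g\in\mathcal A$ in $L^2$, and for every $p$,
$$a_\nu(\cdot,p)\rightharpoonup a(\cdot,p),\qquad a'_\nu(\cdot,p)\rightharpoonup a'(\cdot,p)\qquad\text{weakly-* in }L^\infty.$$
The limits are specimens over $\mathfrak S$, because $\mathfrak S$ is closed and convex. Let $u=\mathcal G_ag$. By (A.2) and (C.1), $\|\langle\nabla u\rangle^\alpha\|_t\le C$.

*Step 3: $a_\nu$ and $a$ respond alike.* Suppose that $E_\nu\rightharpoonup0$ weakly-* in $L^\infty$ and that $\ell$ is a bounded scalar function. Then
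$$\limsup\|\ell E_\nu\|_*\le\|\ell\|_\infty\limsup\|E_\nu\|_*. \tag{D.2}$$
Indeed, put $E'_\nu=E_\nu-\Pi E_\nu$. For smooth $\ell$ we have $\int\ell E'_\nu\cdot\nabla\zeta=-\int\zeta E'_\nu\cdot\nabla\ell$. By Rellich's theorem this tends to zero uniformly on bounded subsets of $H^1$. A general $\ell$ is approximated in $L^2$ by smooth functions with the same bound.

Take $E_\nu^p=a_\nu(\cdot,p)-a(\cdot,p)$ for $p=0$ and $p=p_j$. By (D.1) and weak lower semicontinuity, $\|E_\nu^p\|_*\le2K\eta\langle p\rangle$. By (3),
$$a_\nu(\cdot,\nabla u)-a(\cdot,\nabla u)=E_\nu^0+\sum_j\ell_j(\nabla u)\big(E_\nu^{p_j}-E_\nu^0\big)+O\big(\delta\langle\nabla u\rangle^\alpha\big).$$
Now use (D.2), (A.2), the inequality $\|\cdot\|_{t,*}\le\|\cdot\|_*$, and the embedding $W^{1,t}\subset L^2$. Since $L\eta=\delta$ and $g_\nu\to g$, we obtain
$$\limsup\|\mathcal G_{a_\nu}g_\nu-\mathcal G_ag\|_2\le C\delta.$$
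The same holds for $a'_\nu$ and $a'$.

*Step 4: $a$ and $a'$ respond alike.* Put $D_\nu=a_\nu-a'_\nu$ and $D=a-a'$. Fix $j$ and let $\eta_j=\eta\langle p_j\rangle$. For an edge $\{p,p'\}$ of the $j$th triangle, let $Z_\nu=D_\nu(\cdot,p)-D_\nu(\cdot,p')$, with weak limit $Z$. The two rounds give $\|Z_\nu\|_*+\|\chi_\nu Z_\nu\|_*\le C\eta_j$, so
$$\|(\chi_\nu-\tfrac12)Z_\nu\|_*\le C\eta_j.$$
Choose $\rho_\nu$ with $\nabla\rho_\nu=(\chi_\nu-\frac12)e$ and $|\rho_\nu|\le1/\nu$. Test against $\zeta\rho_\nu$ with $\zeta$ smooth, and let $\nu\to\infty$. Since $(\chi_\nu-\frac12)^2=\frac14$, we get $|\int\zeta\,Z\cdot e|\le C\eta_j\|\zeta\|_2$. Thus $\|Z\cdot e\|_2\le C\eta_j$.

Now write $e=p_j/|p_j|$, $X=D(\cdot,p_j)-D(\cdot,0)$ and $X'=D(\cdot,p_j^\perp)-D(\cdot,0)$. The three edges show that $X\cdot e$, $X'\cdot e^\perp$ and $(X-X')\cdot(e-e^\perp)$ are $O(\eta_j)$ in $L^2$. With $\omega=X\cdot e^\perp$, this means
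$$X=\omega e^\perp+O(\eta_j),\qquad X'=-\omega e+O(\eta_j)\qquad\text{in }L^2.$$
The first round gives $\|X\|_*+\|X'\|_*\le C\eta_j$, and hence $\|\omega e\|_*+\|\omega e^\perp\|_*\le C\eta_j$.

Let $\mathbf v$ be the gradient of the Newtonian potential of $\omega1_\Omega$. Then $\operatorname{div}\mathbf v=\omega$ in $\Omega$ and $\|\nabla\mathbf v\|_2\le C\|\omega\|_2$. Therefore
$$\|\omega\|_2^2=\int\omega e\cdot\nabla(\mathbf v\cdot e)+\int\omega e^\perp\cdot\nabla(\mathbf v\cdot e^\perp)\le C\eta_j\|\omega\|_2.$$
We conclude that $\|D(\cdot,p_j)-D(\cdot,0)\|_2\le C\eta_j$ for every $j$. Also $\|D(\cdot,0)\|_*\le C\eta$. By (3), $\|D(\cdot,\nabla u)\|_{t,*}\le C\delta$, and (A.2) gives $\|\mathcal G_ag-\mathcal G_{a'}g\|_2\le C\delta$.

Steps 3 and 4 contradict the choice of the counterexamples once $C_0$ is large. ∎

*Proof of the upper bounds in Theorem 3.3(a) and (c).* Choose a non-integer $\alpha$ with $\max(1,1/k')<\alpha<1/k=q-1$, and put $h=\delta^{1/\alpha}$. Let $I$ be the least integer with $2^{I(\alpha-1)}\ge1/\delta$.

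Divide $[-2^I,2^I]^2$ into $[-1,1]^2$ and $I$ dyadic square annuli. Divide each of these into $O(h^{-2})$ squares of side comparable to $h\langle p\rangle$. On each small square use tensor-product Lagrange interpolation of degree $\lfloor\alpha\rfloor$. By (4), the error on $\mathfrak F^{\rm hom}_{\rm all}$ is at most $C(h\langle p\rangle)^\alpha=C\delta\langle p\rangle^\alpha$. Outside the large square set $\ell_j=0$, and note that $|a(p)-a(0)|\le K\delta\langle p\rangle^\alpha$ there.

This is an $(n,L,C\delta)$-rule with $n\le C\delta^{-2/\alpha}\log(1/\delta)$ and $L$ polynomial in $1/\delta$. Lemma D.1 gives
$$N(\varepsilon;\mathfrak F^{\rm hom})\le N(\varepsilon;\mathfrak F_{\rm all}^{\rm hom})\le C\varepsilon^{-2/\alpha}\log^2(1/\varepsilon)\le C\varepsilon^{-2k'}.\qquad∎$$

*Proof of Theorem 3.3(b).* Truncate the Chebyshev expansion in $\mathbf b$ at degree $m$ in each variable. This yields a space of bounded scalar Borel functions of $p$, of dimension $n\le2(m+1)^{d_b}$. It approximates both components of $(a_{\mathbf b}(p)-a_{\mathbf b}(0))/\langle p\rangle$ uniformly within $Ce^{-cm}$.

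For a basis $(v_i)$ of this space, choose nodes at which $|\det(v_i(p_j))|$ is at least half its supremum. By Cramer's rule, the Lagrange functions $\lambda_j$ satisfy $|\lambda_j|\le2$. Put
$$\ell_j(p)=1_{\{|p|\le R_0\}}\,\frac{\langle p\rangle\lambda_j(p)}{\langle p_j\rangle},\qquad R_0^{\alpha-1}=K/\delta.$$
For $|p|\le R_0$, the error in (3) is at most $C(1+2n)e^{-cm}\langle p\rangle$. For $|p|>R_0$, it is at most $K|p|\le\delta\langle p\rangle^\alpha$. So $m=C\log(1/\delta)$ gives a rule with $L=1+2n(1+R_0)$. In the affine case, $m=1$ is exact. Lemma D.1 completes the proof. ∎

## Appendix E. Proof of the Lower Bounds

In each case we find two specimens that give the learner the same data but respond differently to one constant test load. The learner's error on one of them is at least half the difference. We may assume that $N$ is large.

**Lemma E.1.** *Let $a,a'$ be specimens whose laws satisfy (1) with $\lambda^{2-q}$ in place of $k$. Suppose that, for constant vectors $p_0,g,d$,*
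$$a(x,p_0)=g,\qquad a'(x,p_0)=g+1_E(x)\,d.$$
*Suppose also that either $|E|\ge\frac12$, or $E\subset(\frac14,\frac34)^2$ and $|E|\ge(4\lambda)^{-2}$. Then $\|\mathcal G_{a'}g-\mathcal G_ag\|_2\ge c|d||E|$ for all large $\lambda$.*

*Proof.* Assume $d\ne0$. We have $\nabla\mathcal G_ag=p_0$. The difference $w$ of the responses satisfies $\int(A\nabla w+1_Ed)\cdot\nabla\zeta=0$ for all $\zeta$, with a secant matrix obeying $|A-I|\le C\lambda^{2-q}$.

Fix $t\in(1,2)$ with $2(1-1/t)<q-2$. For large $\lambda$, Lemma A.2 gives $\|\nabla w\|_t\le C|d||E|^{1/t}$. Choose $\zeta$ with
$$\nabla\zeta=(d_1\sin\pi x_1,\ d_2\sin\pi x_2)/|d|.$$
Its normal derivative vanishes on $\partial\Omega$. In both cases $\int_Ed\cdot\nabla\zeta\ge c|d||E|$. Hence
$$C\|w\|_2\ge\Big|\int w\Delta\zeta\Big|=\Big|\int\nabla w\cdot\nabla\zeta\Big|\ge c|d||E|-C\lambda^{2-q}|d||E|^{1/t}.$$
By the choice of $t$, the last term is $o(|d||E|)$. ∎

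### E.1. Proof of Theorem 3.3(c)

Let $R$ be a radius outside which the two laws in use agree. Put $n=4N$ and $\lambda=C_1\sqrt n$. For $C_1$ large there are points $z_1,\dots,z_n\in B(0,\frac12)$ at mutual distance at least $4R/\lambda$. Let $B_j=B(z_j,R/\lambda)$.

We use the following observation. Let $(p_0,g)$ be the point with coordinate $z=z_0$ on the graph of a law $S$. Let a second law $S'$ have stress $g+d$ at $p_0$. Then $S'(z_0+d/2)=S(z_0)-d/2$, so
$$|d|\ge|S'(z_0)-S(z_0)|. \tag{E.1}$$

**Laws that are affine at large strain.** Here $S_*(z)=Tz+c_0$ for $|z|\ge R$, but not for all $z$. By Lemma B.1, for large $\lambda$ the set $\mathfrak F^{\rm hom}$ contains
$$S_j(z)=\theta_0\lambda^{1-q}S_*(\lambda(z-z_j))+\theta_0\lambda^{2-q}Tz_j-\theta_0\lambda^{1-q}c_0.$$
Outside $B_j$, this equals the linear law $S^\circ(z)=\theta_0\lambda^{2-q}Tz$. At some $z_0\in B_j$ the two differ by $c\lambda^{1-q}$. All these maps are $\lambda^{2-q}$-Lipschitz.

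Answer the learner's loads with the responses of the homogeneous specimen $S^\circ$. Say that $j$ is *hit at $x$* if the coordinate $z$ of some response at $x$ lies in $B_j$. At most $N$ indices are hit at each point. So some $j$ is not hit anywhere on a set $E$ with $|E|\ge\frac12$.

Let $l(x)$ be the least index different from $j$ that is not hit at $x$. Let $a$ have the law $S_{l(x)}$ at $x$. Let $a'$ have the law $S_j$ on $E$ and agree with $a$ elsewhere. Both are specimens over $\mathfrak F^{\rm hom}$, and both reproduce all the responses.

Let $(p_0,g)$ be the point of the graph of $S^\circ$ over $z_0\in B_j$. Then $|g|\le1$ for large $\lambda$, and $a(x,p_0)=g$ everywhere. By (E.1) and Lemma E.1, the two responses to $g$ differ by at least $c\lambda^{1-q}\ge cN^{-1/(2k)}$. Hence $N\ge c\varepsilon^{-2k}$.

**Any law, adaptive loads.** Take $S_\pm$ from Lemma B.3. By Lemma B.1, the laws
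$$S_{j,\pm}(z)=\nabla\varphi_{j,\pm}(z)=\theta_0\lambda^{1-q}S_\pm(\lambda(z-z_j))$$
lie in $\mathfrak F^{\rm hom}$. They are $\lambda^{2-q}$-Lipschitz. For each $j$, the two agree outside $B_j$ and differ by $c\lambda^{1-q}$ at a point of $B_j$. Put
$$\Psi^\circ=\frac1n\sum_{l=1}^n\varphi_{l,-},\qquad\Psi_j=\Psi^\circ+\frac1n(\varphi_{j,+}-\varphi_{j,-}).$$
These belong to $\mathcal K$. Let $a^\circ$ and $a_j$ be the corresponding laws from Lemma B.2. They satisfy (1) with constant $\lambda^{2-q}$, because monotonicity gives $|\Delta\xi|\le|\Delta p+\Delta\sigma|$.

Run the learner on the homogeneous specimen $a^\circ$, and define hits using the coordinate $\xi$ of (B.2). Again some $j$ is not hit anywhere on a set $E$ with $|E|\ge\frac12$. Replacing $a^\circ$ by $a_j$ on $E$ leaves the data unchanged.

Choose $\xi_0\in B_j$ with $|\nabla\Psi_j-\nabla\Psi^\circ|(\xi_0)=c\lambda^{1-q}/n$. Let $(p_0,g)$ be the corresponding point on the graph of $a^\circ$, so that $|g|\le1$ for large $\lambda$. With $d=a_j(p_0)-g$, equation (B.2) gives
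$$\nabla\Psi_j\big(\xi_0+(d_1,0)\big)=\nabla\Psi^\circ(\xi_0)-d.$$
Thus $2|d|\ge c\lambda^{1-q}/n$. By Lemma E.1, the two responses to $g$ differ by at least $cN^{-(q+1)/2}$. Since $2/(q+1)=2k/(1+2k)$, this is the stated bound.

**Any law, fixed loads.** Let $g_1,\dots,g_N$ be the loads. Let $z_i^j(x)$ be the coordinate $z$ of the response of the homogeneous specimen $S_{j,-}$ to $g_i$. Say that shot $i$ hits $j$ at $x$ if $z_i^j(x)\in B_j$.

We have $\sup|S_{j,-}-S_{l,-}|\le\lambda^{2-q}|z_j-z_l|$. The corresponding stresses at any given strain therefore differ by at most $C\lambda^{2-q}|z_j-z_l|$. Fix $t\ge2$ with $t(q-2)>4$. For large $\lambda$, (A.2) gives
$$\|z_i^j-z_i^l\|_t\le C\lambda^{2-q}|z_j-z_l|.$$
If shot $i$ hits two distinct indices $j,l$ at $x$, then $|z_i^j(x)-z_i^l(x)|\ge\frac12|z_j-z_l|$. By Markov's inequality, this happens on a set of measure at most $C\lambda^{(2-q)t}$.

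The number of indices hit by one shot at $x$ is at most one plus the number of pairs it hits. Summing over shots and integrating,
$$\sum_j|\{x:j\text{ is hit at }x\}|\le N\big(1+Cn^2\lambda^{(2-q)t}\big)\le2N.$$
So some $j$ is not hit anywhere on a set $E$ with $|E|\ge\frac12$. Compare the homogeneous specimen $S_{j,-}$ with the specimen obtained by substituting $S_{j,+}$ on $E$. They give the same data. By (E.1) and Lemma E.1, their responses to a constant test load differ by at least $c\lambda^{1-q}$. Hence $N\ge c\varepsilon^{-2k}$. ∎

### E.2. Proof of the Lower Bound in Theorem 3.3(a)

Place one copy of the coated disc (B.1), rescaled to radius $\frac14$, at the centre $x_c$ of $\Omega$. Take $\kappa=-k$ and $m=\lambda=C_1\sqrt N$. Fill the core and the exterior with the stress-free matrix. This gives a linear specimen $A(x)p$ whose core has area $c\lambda^{-q}$. Its response $u_g$ to a constant load $g$ equals $g\cdot(x-x_c)$ outside the disc and has gradient $\lambda g$ in the core.

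Fix $\chi\in C_c^\infty(B(0,1))$ with $\nabla\chi(0)=e_1$. Choose $2N$ points $p_j\in B(0,\lambda)$ at mutual distance at least $2$. For a small fixed $\theta>0$, the laws $a_j(p)=p+\theta\nabla\chi(p-p_j)$ belong to $\mathfrak F_{\rm all}$.

Run the learner on the linear specimen. For some $j$, all observed strains avoid $B(p_j,1)$ on a set $E$ that fills at least half of the core. Substituting $a_j$ on $E$ leaves the data unchanged.

Take the test load $g=p_j/\lambda$. The difference $w$ of the two responses satisfies
$$\int A\nabla w\cdot\nabla\zeta=-\theta\int_E\nabla\chi(\nabla w)\cdot\nabla\zeta\qquad\text{for all }\zeta\in H^1.$$
Taking $\zeta=w$ gives $\|\nabla w\|_2\le C\theta|E|^{1/2}$.

Next take $\zeta=\chi_0u_{e_1}$, where $\chi_0\in C_c^\infty(\Omega)$ equals $1$ near the disc. Then $\operatorname{div}(A\nabla\zeta)$ is bounded independently of $\lambda$, and $\nabla\zeta=\lambda e_1$ on $E$. Since $\partial_1\chi(p)\ge1-C|p|$,
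$$C\|w\|_2\ge\theta\lambda\int_E(1-C|\nabla w|)\ge\theta\lambda|E|(1-C\theta)\ge c\lambda^{1-q}.$$
Hence $N\ge c\varepsilon^{-2k}$. The middle inequality in (a) follows from $\mathfrak F_{\rm all}\subset\mathfrak F_{\rm all}^{\rm hom}$. ∎

### E.3. Proof of Proposition 3.4

*(i)* Each argument in E.1 produces two specimens over $\mathfrak F^{\rm hom}$, $N$ common responses, and one separating load. By (H2), we can approximate both specimens on these $N+1$ loads by specimens over $\mathfrak F$. For close enough approximations, the common responses are valid noisy observations of both, and at least half of the separation remains.

*(ii)* Use the laws $a^\circ,a_j$ from the adaptive case of E.1, now with $n=C_2N$ for a large integer $C_2$ depending on $\Lambda$. Divide $Q_0=(\frac14,\frac34)^2$ into $\lceil\lambda\rceil^2$ equal squares $Q$, of side $h$.

Let $u$ be a response of the homogeneous specimen $a^\circ$. Its difference quotients solve linear equations with admissible coefficients. Meyers' interior estimate [15] therefore gives $\|\nabla^2u\|_{L^t(Q_0)}\le C_\Lambda$ for some $t=t(K)>2$. The coordinate $\xi$ is a Lipschitz function of $\nabla u$. By the inequalities of Morrey and Hölder,
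$$\sum_Q(\operatorname{osc}_Q\xi)^2\le Ch^{2-4/t}\sum_Q\|\nabla\xi\|_{L^t(Q)}^2\le C_\Lambda.$$

Say that the shot hits $(Q,j)$ if $\xi(Q)$ meets $B_j$. One shot hits at most
$$\sum_QC(1+\lambda\operatorname{osc}_Q\xi)^2\le C_\Lambda\lambda^2$$
of the $n\lceil\lambda\rceil^2$ pairs. For $C_2$ large, averaging over pairs shows that some $(Q,j)$ is hit with probability at most $\frac14$ during the run on $a^\circ$.

Substitute $a_j$ on $Q$. With probability at least $\frac34$, the runs on the two specimens with the same random seed are identical. By Lemma E.1, their responses to a constant test load differ by at least
$$c\,\lambda^{1-q}n^{-1}\lambda^{-2}\ge c_\Lambda N^{-(q+3)/2}.$$
On one of the two specimens, the error is therefore at least half this amount with probability at least $\frac38>\frac13$. Since $2/(q+3)=2k/(1+4k)$, the proof is complete. ∎
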